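# A sharp condition for balance in imitation dynamics on time-varying community networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when imitation makes the communities of a network alike. Como, Fagnani, and Zino proved that convergence of the population state forces every community to the same limit. Their result requires a static, undirected, connected network and a common imitation rate among equally rewarded actions. We determine how far the last requirement can be weakened when the network may be directed and time-varying. At an equilibrium where the rates among the played actions are positive, the conclusion holds on all connected networks if and only if every four played actions satisfy one explicit cubic equation. It therefore always holds with at most three played actions. With four or more it fails for generic rates, however close to uniform. For such rates, adding communities of arbitrarily small total size and choosing the weights suitably sustains any prescribed smooth periodic pattern of fully mixed community states that averages to the equilibrium. This includes almost complete segregation. The counterexamples use time-varying weights, and necessity of the condition on static networks remains open.

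## I. Introduction

Imitation is one of the basic learning mechanisms of evolutionary game theory [3]. When a population is divided into communities, its long-run behavior has two levels. One is the overall distribution of actions. The other is the way in which the actions are spread among the communities. A system state is called *balanced* when all communities have the same distribution.

Como, Fagnani, and Zino [1] introduced imitation dynamics on community networks and treated both levels. Their Proposition 3 states that, on a static, undirected, connected network, convergence of the population state implies convergence to a balanced system state. This is the step that upgrades their convergence theorem for potential games from the population to the individual communities. It relies on [1, Assumption 2], under which three or more equally rewarded actions are imitated at one common positive rate. Govaert, Zino, and Tegling [2, Theorem 1] extended the balance conclusion to replicator dynamics on directed networks with migration, and remarked that their argument applies to the mechanisms of [1, Proposition 3].

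In these results the common rate makes the limiting dynamics a linear consensus system. Such systems reach agreement even on directed and time-varying networks, because the convex hull of the states shrinks [4], [5]. If some pairs of actions are exchanged more easily than others, the limiting dynamics is nonlinear and the convex hull can grow.

In this paper, we identify exactly which positive rates preserve the balance conclusion on all connected time-varying networks. The answer is a *four-point condition*: for any four played actions, the six rates must be the slopes of the lines joining four points of the plane, some of which may coincide. Our contributions are the following.

1. With positive rates, balance holds on every connected network under the four-point condition, and on every undirected connected network without it (Theorem 1). Both statements extend the balance conclusion of [1] already for static networks.
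2. If the condition fails, there is a complete periodic network with a periodic solution that is never balanced, although its population state is constant (Theorem 3).
3. For generic positive rates on at least four actions, suitable time-varying networks turn an arbitrarily small imbalance into permanent and almost complete segregation (Theorem 2 and Example 2).

Several tools come from other fields. The bilinear map behind the limiting dynamics also appears in cross-diffusion with size exclusion [6], where entropy is the standard Lyapunov function. The coordinates of Lemma 3 are modeled on the Riemann invariants of chromatography [8] and of Temple systems [9]. For three species, Bothe [7] uses related spectral coordinates to obtain invariant rectangles for the Maxwell–Stefan system. The first step of Proposition 1 is the eigenvector condition for invariant regions of Chueh, Conley, and Smoller [10]. The cubic equation is the tree polynomial of $K_4$ in Martin's theory of slope varieties [11], and no novelty is claimed for Lemma 2.

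Section II presents the model and the four-point condition. Section III proves the positive results and Section IV constructs the counterexamples. Section V lists open questions, and the Appendix contains the proof of Lemma 2.

We write $\mathbf 1$ for the all-one vector and $e_i$ for the unit vectors. Interiors and boundaries of sets of probability vectors are taken in the hyperplane $\mathbf 1^\top p=1$. The interior of the convex hull of a finite set $Z$ is denoted by $\Omega(Z)$.

## II. Description of the model

### A. The basic ingredients

**Population game.** Let $\mathcal A$ be a finite set of actions, $\mathcal Y$ the probability simplex over $\mathcal A$, and $r_i:\mathcal Y\to\mathbb R$ the reward of action $i$. A *restricted Nash equilibrium* is a state in which all played actions have the same reward.

**Community network.** The communities form a finite set $\mathcal H$ and have constant sizes $\eta_h>0$ that sum to one. Their interaction weights form a nonnegative matrix $W(t)$, bounded and piecewise continuous in time. The network is:

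- *connected* if $W(t)\ge W^0$ entrywise for all $t$, where $W^0$ is nonnegative and irreducible with positive diagonal;
- *complete* if $W^0$ can be taken with all entries positive;
- *undirected* if every $W(t)$ is symmetric;
- *static* if $W$ is constant, as in [1].

**Imitation mechanism.** An $i$-player who meets a $j$-player adopts $j$ at rate $f_{ij}(y)$, where $f_{ij}:\mathcal Y\to\mathbb R_+$ is Lipschitz. We retain the sign condition of [1].

**Assumption A.** For all $i,j,y$, we have $\operatorname{sgn}(f_{ij}(y)-f_{ji}(y))=\operatorname{sgn}(r_j(y)-r_i(y))$.

The system state $x$ lists the fractions $x_{ih}$ of the population that live in $h$ and play $i$. The population state is $y=x\mathbf 1$. The state of community $h$ is the probability vector $p_h$ with entries $p_{ih}=x_{ih}/\eta_h$. The imitation dynamics is

$$
\dot x_{ih}=\sum_{j\in\mathcal A}\sum_{k\in\mathcal H}W_{hk}(t)\big(x_{jh}x_{ik}f_{ji}(y)-x_{ih}x_{jk}f_{ij}(y)\big).\tag{1}
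$$

**Definition 1.** A restricted Nash equilibrium $y^\bullet$ is *balancing* on a network if every solution of (1) with $y(t)\to y^\bullet$ satisfies $p_h(t)\to y^\bullet$ for all $h$.

### B. Imitation among equally rewarded actions

Throughout, we fix a restricted Nash equilibrium $y^\bullet$ with support $\mathcal S$. Its *tie rates* are $F_{ij}=f_{ij}(y^\bullet)$, for distinct $i,j$ in $\mathcal S$. They are symmetric by Assumption A.

**Assumption B.** All tie rates are positive.

Some positivity is needed: if all tie rates vanish, every system state with population state $y^\bullet$ is at rest. Assumptions A and B are in force in the rest of the paper.

Let $\mathcal P$ be the simplex over $\mathcal S$, let $\mathcal P^\circ$ be its interior, and let $\mathcal T=\{v\in\mathbb R^{\mathcal S}:\mathbf 1^\top v=0\}$. Define an antisymmetric bilinear map with values in $\mathcal T$ by

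$$
[p,q]_i=\sum_{j\in\mathcal S\setminus\{i\}}F_{ij}(p_jq_i-p_iq_j).
$$

Curves $p_h(t)$ in $\mathcal P$ with $\sum_h\eta_hp_h(t)\equiv y^\bullet$ solve (1) if and only if

$$
\dot p_h=\sum_{k\in\mathcal H}W_{hk}(t)\,\eta_k\,[p_h,p_k].\tag{2}
$$

We say that a curve *follows $q$ at speed $d$* if $\dot p=d\,[p,q]$. The flow of this linear equation for $d=1$ is denoted by $\varphi^q_\theta$, $\theta\ge0$.

**Lemma 1.** *Let $q\in\mathcal P^\circ$.*

*(i) The map $[q,\cdot]$ is self-adjoint for the inner product $\langle u,v\rangle_q=\sum_iu_iv_i/q_i$. It restricts to a positive definite bijection of $\mathcal T$.*

*(ii) The map $\varphi^q_\theta$ is invertible and sends $\mathcal P^\circ$ into itself. For every $p\in\mathcal P$, $\varphi^q_\theta(p)\to q$ as $\theta\to\infty$.*

*Proof.* By symmetry of $F$,

$$
\langle u,[q,v]\rangle_q=\frac12\sum_{i\ne j}F_{ij}q_iq_j\Big(\frac{u_i}{q_i}-\frac{u_j}{q_j}\Big)\Big(\frac{v_i}{q_i}-\frac{v_j}{q_j}\Big),
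$$

which gives (i). The equation $\dot p=[p,q]$ is the forward equation of the Markov chain that jumps from $j$ to $i$ at rate $F_{ij}q_i$. This chain is irreducible with invariant distribution $q$, which gives (ii). ∎

We also record an identity. Since $[e_j,e_i]=F_{ij}(e_i-e_j)$, two linear functionals $\ell$ and $m$ satisfy

$$
\ell([p,q])=m(p)\ell(q)-m(q)\ell(p)\quad\text{for all }p,q\tag{3}
$$

if and only if their coefficients satisfy

$$
F_{ij}(\ell_i-\ell_j)=m_j\ell_i-m_i\ell_j\quad\text{for all }i\ne j.\tag{4}
$$

### C. The four-point condition

For four distinct actions of $\mathcal S$, labeled $1,2,3,4$, put

$$
\Delta=\det\begin{pmatrix}1&F_{12}+F_{34}&F_{12}F_{34}\\1&F_{13}+F_{24}&F_{13}F_{24}\\1&F_{14}+F_{23}&F_{14}F_{23}\end{pmatrix}.
$$

Relabeling changes at most the sign of $\Delta$.

**Definition 2.** The tie rates satisfy the *four-point condition* if $\Delta=0$ for every four distinct actions of $\mathcal S$.

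**Example 1.** The condition is empty when $|\mathcal S|\le3$. It holds for equal rates, and hence under [1, Assumption 2]. It also holds when $F_{ij}=\phi_i+\phi_j$ or $F_{ij}=\phi_i\phi_j$, because the second or third column is then constant.

A *drawing* of $M\subseteq\mathcal S$ is a family of points $P_i=(s_i,\tau_i)\in\mathbb R^2$, $i\in M$, such that

$$
\tau_i-\tau_j=F_{ij}(s_i-s_j)\quad\text{for all distinct }i,j\in M.
$$

It is *nonconstant* if the points are not all equal.

A set $M\subseteq\mathcal S$ is a *module* if, for each $j\notin M$, the rate $F_{ij}$ has the same value $F_{Mj}$ for all $i\in M$. In a drawing of a module, the actions placed at any one point again form a module, since the rate between two distinct points is the slope joining them. The rates are *indecomposable* if no module has $2\le|M|<|\mathcal S|$.

The next lemma is proved in the Appendix.

**Lemma 2.**

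*(i) Four actions have a nonconstant drawing if and only if $\Delta=0$.*

*(ii) If exactly two or three of four actions lie in a module, then $\Delta=0$.*

*(iii) Under the four-point condition, every set of at least two actions has a nonconstant drawing.*

## III. Convergence to balanced states

Under the four-point condition, a change of variables gives (2) the form of a consensus system.

**Lemma 3.** *Let $|\mathcal S|\ge2$ and let the four-point condition hold. There are finitely many smooth functions $\lambda:\mathcal P^\circ\to\mathbb R$ whose values together determine the point of $\mathcal P^\circ$, and each of which satisfies*

$$
D\lambda(p)\,[p,q]=c(p,q)\big(\lambda(q)-\lambda(p)\big)\tag{5}
$$

*for some continuous positive function $c$ on $\mathcal P^\circ\times\mathcal P^\circ$.*

*Proof.* Let $M$ be a module with $|M|\ge2$, and take a nonconstant drawing of it. Let $\sigma_1<\dots<\sigma_n$ be the distinct abscissae. They divide $M$ into $n\ge2$ modules $M_1,\dots,M_n$. Let $\tau(\cdot)$ be the piecewise linear function with $\tau(s_i)=\tau_i$. It is strictly increasing by Assumption B.

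For $\lambda$ in a gap $(\sigma_a,\sigma_{a+1})$, define

$$
\ell_\lambda(p)=\sum_{i\in M}\frac{p_i}{s_i-\lambda},\qquad
m_\lambda(p)=\sum_{i\in M}\frac{\tau_i-\tau(\lambda)}{s_i-\lambda}\,p_i+\sum_{j\notin M}F_{Mj}\,p_j .
$$

All coefficients of $m_\lambda$ are positive. The pair satisfies (4). Indeed, both sides equal $(\tau_j-\tau_i)\ell_i\ell_j$ if $i,j\in M$, equal $F_{Mj}\ell_i$ if only $i\in M$, and vanish if $i,j\notin M$. Hence (3) holds.

For $p\in\mathcal P^\circ$, the function $\lambda\mapsto\ell_\lambda(p)$ has positive derivative and runs from $-\infty$ to $+\infty$ across the gap. It therefore has a unique zero $\lambda(p)$ there, which is smooth in $p$.

Write $\lambda=\lambda(p)$ and $\lambda'=\lambda(q)$. Implicit differentiation and (3) give

$$
\Big(\sum_{i\in M}\frac{p_i}{(s_i-\lambda)^2}\Big)D\lambda(p)[p,q]=-m_\lambda(p)\,\ell_\lambda(q).
$$

Moreover,

$$
-\ell_\lambda(q)=\ell_{\lambda'}(q)-\ell_\lambda(q)=(\lambda'-\lambda)\sum_{i\in M}\frac{q_i}{(s_i-\lambda)(s_i-\lambda')}.
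$$

The last sum is positive because $\lambda$ and $\lambda'$ lie in the same gap. This proves (5).

Write $p(M)=\sum_{i\in M}p_i$. If $\lambda_1,\dots,\lambda_{n-1}$ are the zeros in the $n-1$ gaps, then

$$
\sum_{b=1}^n\frac{p(M_b)/p(M)}{\sigma_b-\lambda}=\frac{\prod_a(\lambda_a-\lambda)}{\prod_b(\sigma_b-\lambda)}.
$$

Taking residues shows that the zeros determine the ratios $p(M_b)/p(M)$. Start with $M=\mathcal S$ and repeat the construction in every $M_b$ that is not a singleton. The resulting functions determine $p$. ∎

**Theorem 1.** *Let Assumptions A and B hold, and consider a connected, possibly time-varying network. Then $y^\bullet$ is balancing in each of the following cases:*

*(i) the tie rates satisfy the four-point condition;*

*(ii) the network is undirected.*

*Proof.* Let $y(t)\to y^\bullet$. For $i\notin\mathcal S$ we have $p_{ih}\le y_i/\eta_h\to0$, and then $\dot p_{ih}\to0$ by (1). This settles the case $|\mathcal S|=1$. Otherwise, for large $t$, replace each $p_h$ by its normalized restriction to $\mathcal S$. Since $W$ is bounded and $f$ is continuous,

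$$
\dot p_h=\sum_kW_{hk}(t)\eta_k[p_h,p_k]+o(1),\qquad \sum_h\eta_hp_h\to y^\bullet .\tag{6}
$$

We first show that the states stay away from the boundary. Let $F_-$ and $F_+$ be the smallest and largest tie rates. For $p,q\in\mathcal P$,

$$
[p,q]_i\ge F_-(1-p_i)q_i-F_+p_i(1-q_i)\ge F_-q_i-F_+p_i .
$$

Hence $u=(p_{ih})_{h\in\mathcal H}$ satisfies $\dot u\ge Qu+o(1)$, where $Q=F_-W^0\operatorname{diag}(\eta)-\gamma I$ for a constant $\gamma$. By comparison, $u(t+1)\ge e^Qu(t)+o(1)$. All entries of $e^Q$ are positive, and $\eta^\top u\to y_i^\bullet>0$. Thus all $p_h(t)$ eventually lie in a compact set $C\subset\mathcal P^\circ$.

**(i)** Let $\lambda$ be one of the functions of Lemma 3 and put $\xi_h=\lambda(p_h)$. By (5) and (6),

$$
\dot\xi_h=\sum_kb_{hk}(t)(\xi_k-\xi_h)+o(1),
$$

where $b(t)$ is bounded and dominates a fixed positive multiple of $W^0$. The transition matrices of the linear part over unit intervals are stochastic. By the same comparison, their entries are at least some $\delta>0$.

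The spread $R=\max_h\xi_h-\min_h\xi_h$ therefore satisfies $R(t+1)\le(1-\delta)R(t)+o(1)$, so it tends to zero. The functions of Lemma 3 define a continuous injection on $C$, whose inverse is uniformly continuous. Hence $p_h-p_k\to0$ for all $h,k$, and (6) gives the claim.

**(ii)** Let $V=\sum_{h,i}\eta_hp_{ih}\log(p_{ih}/y_i^\bullet)$. Symmetrizing in $(h,k)$ and in $(i,j)$ gives

$$
\dot V=-\frac14\sum_{h,k}\sum_{i\ne j}\eta_hW_{hk}\eta_kF_{ij}\,(p_{jh}p_{ik}-p_{ih}p_{jk})\log\frac{p_{jh}p_{ik}}{p_{ih}p_{jk}}+o(1).
$$

We have $(a-b)\log(a/b)\ge(a-b)^2$ for $a,b\in(0,1]$, and $\sum_j(p_{jh}p_{ik}-p_{ih}p_{jk})=p_{ik}-p_{ih}$. By connectivity,

$$
\dot V\le-c_1\max_{h,k}\|p_h-p_k\|^2+o(1)
$$

for some $c_1>0$. On the other hand, $\log z\le z-1$ and (6) give

$$
V\le\sum_{h,i}\eta_h\frac{(p_{ih}-y_i^\bullet)^2}{y^\bullet_i}\le c_2\max_{h,k}\|p_h-p_k\|^2+o(1).
$$

Thus $V\to0$, and so $p_h\to y^\bullet$ for all $h$. ∎

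**Remark 1.** Under the four-point condition, along any solution of (2) in $\mathcal P^\circ$, each $\lambda(p_h)$ stays within the range of its initial values over the communities. A small imbalance then remains small, whatever the network does.

## IV. Segregation on directed time-varying networks

We first treat indecomposable rates that violate the four-point condition. By Lemma 2(ii), this covers all rates with $|\mathcal S|\ge4$ for which every determinant $\Delta$ is nonzero. In particular, it covers generic rates, and every violation with $|\mathcal S|=4$. The general case is reduced to this one in Theorem 3.

### A. Invariant convex sets

Call $K\subseteq\mathcal P$ *invariant* if $\varphi^q_\theta(p)\in K$ for all $p,q\in K$ and $\theta\ge0$. With equal tie rates, every convex set is invariant. The key step is that, in the present case, no proper convex body is.

**Proposition 1.** *Let the tie rates be indecomposable and violate the four-point condition. The only closed convex invariant set with nonempty interior is $\mathcal P$.*

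We use Alexandrov's theorem in the following form [12, Theorem 13.51]. A finite convex function $g$ on an open set is differentiable almost everywhere. At almost every $v_0$ there is a symmetric positive semidefinite form $H$ such that

$$
Dg(v)=Dg(v_0)+H(v-v_0,\cdot)+o(\|v-v_0\|)
$$

as $v\to v_0$ through points of differentiability.

*Proof.* Suppose that $K\ne\mathcal P$ is such a set. Then $\partial K$ meets $\mathcal P^\circ$.

*Step 1: a first-order condition.* Let $p\in\partial K$ have a unique supporting hyperplane. Write it as the zero set of a linear functional $\ell$ with $\ell(p)=0$ and $\ell\ge0$ on $K$. By invariance, $\ell([p,q])\ge0$ for all $q\in K$, with equality at $q=p$. Uniqueness of the supporting hyperplane gives

$$
\ell([p,\cdot])=\mu\,\ell\tag{7}
$$

for some scalar $\mu$. In particular, $[p,\cdot]$ maps the tangent space $\mathcal T\cap\ker\ell$ into itself.

*Step 2: differentiating this condition.* Locally, $K$ is the epigraph of a convex function. Choose $p\in\partial K\cap\mathcal P^\circ$ at which Alexandrov's expansion holds. Take $\ell$ and $\mu$ as in Step 1, and put $\mathcal V=\mathcal T\cap\ker\ell$. Let $e\in\mathcal T$ be the vertical direction of the epigraph, scaled so that $\ell(e)=1$. Near $p$, the boundary consists of the points

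$$
p'=p+v+g(v)e,\qquad v\in\mathcal V,
$$

where $g(v)=o(\|v\|)$ and $Dg(v)=H(v,\cdot)+o(\|v\|)$.

Let $\pi:\mathcal T\to\mathcal V$ be the projection along $e$. If $g$ is differentiable at $v$, the tangent space at $p'$ is $\{z\in\mathcal T:\ell(z)=Dg(v)\pi z\}$. For $w\in\mathcal V$, it contains $w'=w+(Dg(v)w)e$. By Step 1 at $p'$, it also contains

$$
[p',w']=[p,w]+[v,w]+H(v,w)[p,e]+o(\|v\|).
$$

Using $[p,w]\in\mathcal V$ and $\ell([p,e])=\mu$, we obtain

$$
\ell([v,w])+\mu H(v,w)=H(v,[p,w])+o(\|v\|).
$$

Apart from the error term, both sides are linear in $v$, and the points of differentiability are dense. Therefore

$$
\ell([v,w])=H\big(v,[p,w]-\mu w\big)\qquad\text{for all }v,w\in\mathcal V.\tag{8}
$$

*Step 3: antisymmetry and convexity.* By Lemma 1(i), $\mathcal V$ has a basis of eigenvectors of $[p,\cdot]$. Let $w$ be one of them, with eigenvalue $\beta$. Taking $v=w$ in (8) gives $(\beta-\mu)H(w,w)=0$. Since $H$ is semidefinite, it follows that $(\beta-\mu)H(\cdot,w)=0$.

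By (8), the alternating form $\ell([\cdot,\cdot])$ vanishes on $\mathcal V$. By (7), it vanishes on $\ker\ell=\mathcal V\oplus\mathbb Rp$. Hence (3) holds with $m=\ell([\cdot,e])$, and so does (4).

*Step 4: a drawing.* Let $M$ be the support of $\ell$. Since $\ell(p)=0$ and $p\in\mathcal P^\circ$, the coefficients of $\ell$ take both signs, so $|M|\ge2$. For $i\in M$ and $j\notin M$, equation (4) gives $F_{ij}=m_j$. Thus $M$ is a module, and so $M=\mathcal S$.

Dividing (4) by $\ell_i\ell_j$ shows that the points $(1/\ell_i,\,m_i/\ell_i)$ form a nonconstant drawing of $\mathcal S$. Actions drawn at the same point form a proper module, so all the points are distinct. By Lemma 2(i), the four-point condition holds. This is a contradiction. ∎

It follows that finitely many rounds of imitation can enlarge any polytope until it covers a given compact set.

**Lemma 4.** *Under the hypotheses of Proposition 1, let $Z_0\subset\mathcal P^\circ$ be finite with $\Omega(Z_0)\ne\emptyset$, and let $C\subset\mathcal P^\circ$ be compact. There are finite sets $Z_1,\dots,Z_N\subset\mathcal P^\circ$ such that $C\subset\Omega(Z_N)$ and every $z\in Z_n$, $n\ge1$, has the form*

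$$
z=\varphi^{q_z}_{\theta_z}(u_z),\qquad u_z,q_z\in\Omega(Z_{n-1}),\quad\theta_z>0.\tag{9}
$$

*Proof.* Put $U_0=\Omega(Z_0)$ and define

$$
E_n=\{\varphi^q_\theta(u):u,q\in U_{n-1},\ \theta>0\},\qquad U_n=\operatorname{conv}E_n .
$$

By Lemma 1(ii), the $U_n$ are open convex subsets of $\mathcal P^\circ$. They increase, because $\varphi^u_\theta(u)=u$. The closure of their union is invariant, so it equals $\mathcal P$ by Proposition 1. An open convex set is the interior of its closure, so the union is $\mathcal P^\circ$. Hence $C\subset U_N$ for some $N\ge1$.

Every compact subset of $U_n$ lies in $\Omega(Z)$ for some finite $Z\subset E_n$. To see this, cover it by the interiors of finitely many simplices contained in $U_n$, and write their vertices as convex combinations of points of $E_n$.

Choose $Z_N$ in this way for $C$. For $n=N,\dots,2$, choose $Z_{n-1}$ in this way for the finite set $\{u_z,q_z:z\in Z_n\}\subset U_{n-1}$. For $n=1$, (9) holds by the definition of $U_0$. ∎

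### B. Construction of the networks

We choose the trajectories first and the weights afterwards. Consider finitely many $C^1$ curves $p_h$ in $\mathcal P^\circ$ on a compact interval, and let $\Omega_t=\Omega(\{p_k(t):k\in\mathcal H\})$. Call the family *admissible* if, for every $h$ and $t$, at least one of the following holds:

- (a) $p_h(t)\in\Omega_t$;
- (b) $\dot p_h(t)=d\,[p_h(t),q]$ for some $d>0$ and $q\in\Omega_t$.

**Lemma 5.** *For any community sizes, an admissible family solves (2) for some continuous $W(t)$ with all entries positive.*

*Proof.* Condition (a) implies (b). Indeed, Lemma 1(i) gives $v\in\mathcal T$ with $\dot p_h=[p_h,v]$, and one can take $q=p_h+v/d$ with $d$ large.

A point of $\Omega_t$ is a convex combination of all the $p_k(t)$ with positive coefficients. Hence, for each $h$ and $t$, the linear system $\sum_kA_k[p_h,p_k]=\dot p_h$ has a positive solution $A$.

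The $p_k(t)$ span $\mathbb R^{\mathcal S}$, so the linear map defining this system is onto $\mathcal T$. Adding the least-norm correction therefore extends $A$ to a continuous positive solution at nearby times. A partition of unity combines these local solutions into one on the whole interval. Set $W_{hk}=A_k/\eta_k$. ∎

**Theorem 2.** *Let Assumptions A and B hold, and let the tie rates be indecomposable and violate the four-point condition. Let $\bar\eta$ be a positive probability vector on a finite set $\mathcal H_0$. Let $\bar p_h$, $h\in\mathcal H_0$, be $T$-periodic $C^1$ curves in $\mathcal P^\circ$ with $\sum_h\bar\eta_h\bar p_h\equiv y^\bullet$. For every $\varepsilon\in(0,1)$, each of the following is realized by a solution of (1) with $y(t)\equiv y^\bullet$, on some complete network with $\mathcal H\supset\mathcal H_0$ and $\eta_h=(1-\varepsilon)\bar\eta_h$ for $h\in\mathcal H_0$.*

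*(i) The network and the solution are $T$-periodic, and $p_h=\bar p_h$ for all $h\in\mathcal H_0$. The solution is nonconstant and never balanced, and all community states lie in $\mathcal P^\circ$.*

*(ii) Every community starts within distance $\varepsilon$ of $y^\bullet$, and $p_h(t)=\bar p_h(t)$ for all $h\in\mathcal H_0$ and all large $t$.*

*Proof.* Rescaling time only rescales $W$, so let $T=6$.

**(i)** Choose a finite $Z_0\subset\mathcal P^\circ$ such that $\Omega(Z_0)$ contains the curves $\bar p_h$ and a closed ball $\mathcal B$ around $y^\bullet$. Apply Lemma 4 with $C=Z_0$, and let $Z=Z_1\cup\dots\cup Z_N$. Then $\Omega(Z)$ contains $\Omega(Z_0)$ and all the points $u_z,q_z$ of (9).

For each $z\in Z$, use Lemma 1(ii) to choose $\theta'_z>0$ with $z'=\varphi^{y^\bullet}_{\theta'_z}(z)\in\mathcal B$. For small $\delta>0$, define a closed curve $\gamma_z$ that starts at $z$ and moves as follows:

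- on $[0,3]$ it follows $y^\bullet$ at speed $\delta$;
- on $[3,4]$ it follows $y^\bullet$ at speed $\theta'_z-3\delta$, arriving at $z'$;
- on $[4,5]$ it moves along the segment from $z'$ to $u_z$;
- on $[5,6]$ it follows $q_z$ at speed $\theta_z$, returning to $z$.

Extend these curves periodically. Add two teams of communities, both indexed by $Z$, with states $\gamma_z(t)$ and $\gamma_z(t+3)$ respectively. At every time, one team is within $O(\delta)$ of the points of $Z$.

The curves $\bar p_h$, the ball $\mathcal B$, the segments from $z'$ to $u_z$, and the points $q_z$ form a compact subset of $\Omega(Z)$ that does not depend on $\delta$. For small $\delta$, this set lies in $\Omega_t$ at all times. Every curve then satisfies (a) or (b), so the family is admissible on each unit interval.

It remains to keep the population state fixed. Give each team member size $\varepsilon'$. Add one more community, of size $\eta_0=\varepsilon-2|Z|\varepsilon'$, with state

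$$
p_0(t)=y^\bullet-\frac{\varepsilon'}{\eta_0}\sum_{k\text{ in the teams}}\big(p_k(t)-y^\bullet\big).\tag{10}
$$

For small $\varepsilon'$, this curve stays in $\mathcal B$ and satisfies (a). By construction, $\sum_h\eta_hp_h\equiv y^\bullet$.

Apply Lemma 5 on the six unit intervals and extend $W$ periodically. This gives a complete network on which the curves solve (2), and hence (1). The solution is never balanced, because $\Omega_t\ne\emptyset$. It is nonconstant, because $\gamma_z$ is nonconstant for $z\ne y^\bullet$.

**(ii)** We add a start-up phase to the curves of (i), omitting (10) for the moment. Choose a finite $Z_0'\subset\mathcal P^\circ$ within distance $\varepsilon$ of $y^\bullet$, with $y^\bullet\in\Omega(Z_0')$. Lemma 4 gives layers $Z_1',\dots,Z'_{N'}$ such that $\Omega(Z'_{N'})$ contains the positions of those curves at time $0$. Add one community for each point of each layer, including layer $0$.

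Divide $[-6,0]$ into $2N'+1$ intervals. At time $-6$, layer $0$ is at the points of $Z'_0$. Every other community is at $y^\bullet$ and waits there until its turn.

- In interval $2n-1$, each member $z$ of layer $n$ moves along the segment to $u_z$.
- In interval $2n$, it follows $q_z$ at the speed that brings it to $z$.
- Once a layer is in position, it follows $y^\bullet$ at a small speed $\delta'$. Layer $0$ does so from the start.
- In the last interval, the communities of (i) move along segments to their positions at time $0$.

From interval $2n-1$ until time $0$, layers $0,\dots,n-1$ stay within $O(\delta')$ of their points. For small $\delta'$, the set $\Omega_t$ therefore contains all segments and targets in use, together with a fixed neighborhood of $y^\bullet$. Thus the start-up phase is admissible.

From time $0$, the communities of (i) move periodically. The new layers follow $y^\bullet$ until they enter $\mathcal B$, move to $y^\bullet$ along segments, and rest there. The whole family is eventually periodic.

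Finally, add the community (10), counting the new layers as team members and adjusting $\eta_0$. For small $\varepsilon'$, it stays as close to $y^\bullet$ as required. Apply Lemma 5 piece by piece, with eventually periodic weights, and shift time by one period. ∎

We can now state the exact condition.

**Theorem 3.** *Let Assumptions A and B hold. The equilibrium $y^\bullet$ is balancing on every connected time-varying network if and only if its tie rates satisfy the four-point condition. If they do not, some complete periodic network has a nonconstant periodic solution that is never balanced, has $y(t)\equiv y^\bullet$, and has all community states in $\mathcal P^\circ$.*

*Proof.* Sufficiency is Theorem 1(i). For necessity, we construct the required solution of (2) by induction on $|\mathcal S|$, for all positive symmetric $F$ that violate the condition and all $y^\bullet\in\mathcal P^\circ$.

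The construction of Theorem 2(i) uses only $F$ and $y^\bullet$, and it settles the indecomposable case. Otherwise, take a module $M$ with $2\le|M|<|\mathcal S|$ and a set $I$ of four actions with $\Delta\ne0$. Put $\rho=y^\bullet(M)$. By Lemma 2(ii), there are two cases.

*Case $|I\cap M|\le1$.* Choose $i_0\in M$ so that $\mathcal S'=(\mathcal S\setminus M)\cup\{i_0\}$ contains $I$. For a vector $p$ on $\mathcal S'$, define

$$
(\iota p)_i=p_{i_0}y_i^\bullet/\rho\quad(i\in M),\qquad(\iota p)_j=p_j\quad(j\notin M).
$$

Because $M$ is a module, $[\iota p,\iota q]=\iota[p,q]$. Apply the induction hypothesis on $\mathcal S'$ with population state $\iota^{-1}y^\bullet$, and map the solution by $\iota$.

*Case $I\subseteq M$.* Put $G=\sum_{j\notin M}F_{Mj}y_j^\bullet$, and define rates $F'_{ij}=\rho F_{ij}+G$ on $M$. The invertible map $(s,\tau)\mapsto(s,\rho\tau+Gs)$ turns drawings for $F$ into drawings for $F'$. Hence $F'$ also violates the condition.

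For a probability vector $p$ on $M$, let $\iota p$ equal $\rho p$ on $M$ and $y^\bullet$ elsewhere. Substitution shows that $[\iota p,\iota q]$ vanishes outside $M$. On $M$ it equals $\rho[p,q]'$, where the prime refers to $F'$. Apply the induction hypothesis to $F'$ with population state $\iota^{-1}y^\bullet$, and map the solution by $\iota$.

In both cases $\iota$ is affine and injective, preserves positivity, and maps solutions of (2) to solutions of (2) on the same network. All required properties are therefore preserved. ∎

**Example 2.** Consider the congestion game with four actions and $r_i(y)=-y_i$. Its potential is strictly concave, and its only Nash equilibrium is $y^\bullet=\mathbf 1/4$. For $\alpha\ge0$, let

$$
f_{ij}(y)=\kappa_{ij}+\max\{r_j(y)-r_i(y),0\},
$$

where $\kappa$ is symmetric and

$$
\kappa_{12}=\kappa_{34}=1,\qquad\kappa_{13}=\kappa_{24}=1+\alpha,\qquad\kappa_{14}=\kappa_{23}=1+2\alpha .
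$$

With a single community and $W=1$, this is the replicator equation for every $\alpha$. The tie rates are $F=\kappa$, and $\Delta=4\alpha^3$.

For $\alpha=0$, the equilibrium is balancing on all connected networks. For any $\alpha>0$, it is still balancing on all undirected connected networks.

Now let $\alpha>0$, and apply Theorem 2(ii) to four equal communities with the constant curves $\bar p_h=(1-\varepsilon)e_h+\varepsilon y^\bullet$. On a suitable complete time-varying network, every community starts within $\varepsilon$ of the uniform distribution. After a finite time, four communities holding a fraction $1-\varepsilon$ of the population are permanently segregated: in each of them, a different action has share above $1-\varepsilon$. The population state is the Nash equilibrium throughout, so no player ever observes a difference in rewards.

## V. Conclusion

For positive tie rates, the four-point condition is the exact replacement for the equal-rates assumption in the balance result of [1], once networks may be directed and time-varying. It holds automatically with three played actions. With four, an arbitrarily small departure from equal rates can allow almost complete segregation that is invisible in the population state.

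Three questions remain open. First, our counterexamples use time-varying weights, and we do not know whether an equilibrium with positive tie rates can fail to be balancing on a static connected network. By Theorem 1, such an example would need a directed network and a violation of the four-point condition. Second, the construction gives no bound on the number of added communities or on the ratios between weights. Third, we have not shown that the periodic solutions can be made attracting.

## Appendix: Proof of Lemma 2

**(i)** Put $P_4=0$, $a_i=F_{i4}$, and $(b_1,b_2,b_3)=(F_{23},F_{13},F_{12})$. Then $\tau_i=a_is_i$, and the remaining equations are

$$
(a_1-b_3)s_1=(a_2-b_3)s_2,\quad(a_2-b_1)s_2=(a_3-b_1)s_3,\quad(a_3-b_2)s_3=(a_1-b_2)s_1 .
$$

With $c_i=a_i+b_i$, the determinant of this system is

$$
a_1b_1(c_2-c_3)+a_2b_2(c_3-c_1)+a_3b_3(c_1-c_2)=\pm\Delta .
$$

**(ii)** If exactly two of the actions lie in the module, two rows of the matrix defining $\Delta$ coincide. If exactly three do, the rows have the form $(1,a+b_i,ab_i)$ and are linearly dependent.

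**(iii)** We use two elementary facts about drawings of three actions.

- (T1) If the three rates are distinct, the points are either all equal or not collinear. In the latter case the drawing is unique up to translation and nonzero scaling. Conversely, a non-collinear triple has distinct rates.
- (T2) If $F_{ai}=F_{aj}\ne F_{ij}$, then $P_i=P_j$.

Sets of two or three actions have nonconstant drawings, by counting equations. Suppose that $M$ is a smallest set of at least two actions with no nonconstant drawing.

For every $S\subsetneq M$ with $|S|\ge2$, there is $j\in M\setminus S$ such that $F_{ij}$ is not constant over $i\in S$. Otherwise we could draw $M\setminus S$ together with one element of $S$, and place all of $S$ at that element's point. We say that such a $j$ *splits* $S$.

*Case 1: some triple in $M$ has three distinct rates.* Let $S\subsetneq M$ be maximal among the sets with a non-collinear drawing $P$, and let $j$ split $S$. Let $L_i$ be the line through $P_i$ with slope $F_{ij}$.

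For a non-collinear triple $a,b,c$, apply (T1) to a nonconstant drawing of $\{a,b,c,j\}$. It shows that $L_a,L_b,L_c$ have either a common point or a common slope. Consequently:

(∗) If two of these lines have different slopes, the third passes through their intersection.

Since $j$ splits $S$, there are $a,b\in S$ with $P_a\ne P_b$ and $F_{aj}\ne F_{bj}$. Let $X$ be the intersection of $L_a$ and $L_b$. By (∗), $X\in L_c$ whenever $P_c$ is off the line $P_aP_b$. Fix one such $c$. Exchanging $a$ and $b$ if necessary, assume that $F_{cj}\ne F_{aj}$.

Suppose that $X\notin L_d$ for some $d\in S$. Then $P_d$ lies on the line $P_aP_b$, and (∗) for $a,c,d$ forces $P_d=P_a$. In particular, $F_{dj}\ne F_{aj}$. Next, (∗) for $b,c,d$ forces $L_b=L_c$. This is the line $P_bP_c$, which misses $P_a$.

Since $F_{ab}\ne F_{ac}$, there is $e\in\{b,c\}$ with $F_{ea}=F_{ed}\ne F_{ad}$. Also $F_{ej}\ne F_{ea}$, because $L_e$ misses $P_a$. Consider any drawing $Q$ of $\{a,d,e,j\}$. By (T2), $Q_a=Q_d$. Then $F_{dj}\ne F_{aj}$ gives $Q_j=Q_a$, and $F_{ej}\ne F_{ea}$ gives $Q_e=Q_a$. This contradicts (i).

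Hence all the lines $L_i$ contain $X$. Setting $P_j=X$ extends the drawing, which contradicts maximality.

*Case 2: no triple in $M$ has three distinct rates.* Let $S\subsetneq M$ be maximal among the sets with a nonconstant drawing $P$. Its points lie on a line, of slope $\alpha$ say. Let $j$ split $S$, and put $S'=\{i\in S:F_{ij}\ne\alpha\}$, which is nonempty.

If $P$ were constant on $S'$, we could place $j$ at that point. So $P$ is nonconstant on $S'$. For $a,b\in S'$ with $P_a\ne P_b$, the triple $a,b,j$ gives $F_{aj}=F_{bj}$. It follows that $F_{ij}$ has one value $\beta\ne\alpha$ on $S'$. Since $j$ splits $S$, we have $S'\ne S$.

Suppose that $F_{ac}\ne\alpha$ for some $a\in S'$ and $c\in S\setminus S'$. Then $P_a=P_c$. Choose $b\in S'$ with $P_b\ne P_a$. We have

$$
F_{ba}=F_{bc}=F_{cj}=\alpha,\qquad F_{ja}=F_{jb}=\beta .
$$

In any drawing $Q$ of $\{a,b,c,j\}$, three applications of (T2) give $Q_a=Q_c$, $Q_a=Q_b$, and $Q_b=Q_j$. This contradicts (i).

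Thus all rates between $S'\cup\{j\}$ and $S\setminus S'$ equal $\alpha$. Placing these two sets at $(0,0)$ and $(1,\alpha)$ gives a nonconstant drawing of $S\cup\{j\}$, again contradicting maximality. ∎

## References

[1] G. Como, F. Fagnani, and L. Zino, "Imitation dynamics in population games on community networks," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 1, pp. 65–76, 2021; arXiv:2009.10020.

[2] A. Govaert, L. Zino, and E. Tegling, "Population games on dynamic community networks," *IEEE Control Syst. Lett.*, vol. 6, pp. 2695–2700, 2022.

[3] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[4] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, no. 2, pp. 169–182, 2005.

[5] Z. Lin, B. Francis, and M. Maggiore, "State agreement for continuous-time coupled nonlinear systems," *SIAM J. Control Optim.*, vol. 46, no. 1, pp. 288–307, 2007.

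[6] K. Hopf and M. Burger, "On multi-species diffusion with size exclusion," arXiv:2110.06068, 2021.

[7] D. Bothe, "Global strong solutions for the ternary Maxwell–Stefan diffusion system," arXiv:2610.00162, 2026.

[8] H.-K. Rhee, R. Aris, and N. R. Amundson, "On the theory of multicomponent chromatography," *Phil. Trans. Roy. Soc. London A*, vol. 267, pp. 419–455, 1970.

[9] B. Temple, "Systems of conservation laws with invariant submanifolds," *Trans. Amer. Math. Soc.*, vol. 280, pp. 781–795, 1983.

[10] K. N. Chueh, C. C. Conley, and J. A. Smoller, "Positively invariant regions for systems of nonlinear diffusion equations," *Indiana Univ. Math. J.*, vol. 26, pp. 373–392, 1977.

[11] J. L. Martin, "The slopes determined by $n$ points in the plane," *Duke Math. J.*, vol. 131, no. 1, pp. 119–165, 2006.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.
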